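# The Price of Memory in Conditional Swap Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

Conditional swap regret compares a player with every rule that rewrites its current action after reading its last $k$ actions. For $N$ actions and $T$ rounds, the known guarantee is $O(\sqrt{N^kT\log N})$. We determine the minimax rate against an oblivious adversary: it is $\min\{T,\sqrt{kNT}\}$, up to logarithmic factors, as soon as $N\ge C\log^5T$. The main step is a lower bound showing that a competitor with memory $k$ is as costly as a fee of $k$ per change of action, although the player may change actions freely. We then show that this fails for two actions. There, an efficient algorithm has regret $O(\sqrt T)$, with no dependence on $k$, for histories of length up to a fixed power of $T$. These rates concern the deterministic form of the regret. The lower bound also holds for its random form, where it is tight in $k$ and $T$.

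## 1 Introduction

An online learning guarantee is only as strong as the competitors it covers. External regret covers constant actions [4], and swap regret covers all maps from actions to actions [3]. Lehrer [11] obtained asymptotic guarantees against countable families of history-dependent modifications. Mohri and Yang [12] asked how much memory a competitor can be given, and at what price. They observed that unrestricted memory forces linear regret, and proved a bound of $O(\sqrt{N^kT\log N})$ when the competitor reads $k$ actions. Their extension to transducers [13] is again exponential in $k$ for this class. For $k=1$, the oblivious rate is known to be nearly $\sqrt{NT}$ [6, 15]. We know of no lower bound that grows with $k$.

The history read by the competitor is written by the player. A player that rarely changes action can concede the $k$ rounds following each change and treat the other rounds as a swap regret problem. Known tools [5, 8, 10] then give $O(\sqrt{kNT\log N})$, as we record in Theorem 1. With an actual fee of $k$ per change, a factor $\sqrt k$ is unavoidable even for two actions [1, 8].

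Here, however, there is no fee. A change of action costs something only if the competitor can exploit the pattern it leaves. The player can travel between actions along any path, and can hide informed changes among uninformed ones. Does this freedom make memory cheaper than a switching cost?

We show that the answer depends on the number of actions. With polylogarithmically many actions or more, no algorithm improves on lazy play by more than logarithmic factors (Theorem 2). With two actions, memory is free (Theorem 3).

The lower bound uses random variables attached to dyadic time intervals, an idea from lower bounds for swap regret [6, 15] and high-dimensional calibration [7, 14, 16]. Those arguments concern a forecaster that must forecast in every round. Our player need not forecast at all, and could simply repeat one action. The new ingredient is a rotating reward that makes any profitable player spell out a high-dimensional forecast, one coordinate at a time, in its own history. The two-action algorithm combines the innovations decomposition of a stationary sequence with a variant of Kaczmarz's iteration [9]. Section 2 fixes the definitions.

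## 2 Learning set-up and model

Let $\mathcal N=\{1,\dots,N\}$. The adversary fixes losses $f^1,\dots,f^T\in[0,1]^N$ in advance. In round $t$ the player draws $a_t$ from a distribution $p^t$, which may depend on earlier losses and actions, and then observes $f^t$. We set $a_t=1$ for $t\le0$. Let $\mathcal C_k$ be the set of maps $\varphi\colon\mathcal N^k\to\mathcal N$. Mohri and Yang [12] consider the random quantity

$$\mathrm{Reg}_{\mathcal C_k}=\max_{\varphi\in\mathcal C_k}\sum_{t=1}^T\mathbb E_{x\sim p^t}\big[f^t(x)-f^t(\varphi(x,a_{t-1},\dots,a_{t-k+1}))\big]$$

and its deterministic counterpart

$$\overline{\mathrm{Reg}}_{\mathcal C_k}=\max_{\varphi\in\mathcal C_k}\ \mathbb E\sum_{t=1}^T\big[f^t(a_t)-f^t(\varphi(a_t,a_{t-1},\dots,a_{t-k+1}))\big].$$

Both are nondecreasing in $k$, and $\overline{\mathrm{Reg}}_{\mathcal C_k}\le\mathbb E\,\mathrm{Reg}_{\mathcal C_k}$. All constants in $O(\cdot)$ are absolute.

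We use two standard facts. First, exponential weights with rate $\eta$ and losses in $[0,b_t]$ has external regret at most $\frac{\ln N}{\eta}+\frac\eta8\sum_tb_t^2$ [4].

The second is the Markov chain tree theorem [2]. For a positive matrix $Q$, the equations $\sum_ic_iQ_{ij}=c_j\sum_iQ_{ji}$ determine $c$ up to scale, and $c_i$ is proportional to a sum over the spanning trees directed towards $i$. Each term of this sum is a product of one entry from each row other than $i$.

## 3 Lazy Play

We first state the benchmark against which our two main results are measured.

**Theorem 1.** *(a) There is an algorithm with $\overline{\mathrm{Reg}}_{\mathcal C_k}=O(\sqrt{kNT\log N})$. (b) There is an algorithm with $\mathbb E\,\mathrm{Reg}_{\mathcal C_k}=O(N\sqrt{kT\log N})$.*

*Proof of (a).* We may assume $k\le T$. When the last $k$ actions agree, $\varphi$ acts as the swap $i\mapsto\varphi(i,\dots,i)$. If the player changes action $S$ times, there are at most $k(S+1)$ other rounds.

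Run the algorithm of [3]: row $i$ of $Q^t$ is exponential weights on the losses $w_i^sf^s$, $s<t$, and $w^t$ is the stationary distribution of $Q^t$. The swap regret of the sequence $(w^t)$ is at most $N\ln N/\eta+\eta T/8$.

In one round, the entries of row $i$ change by factors within $e^{\pm\eta w_i^t}$. As in [5], the tree theorem gives $w^{t+1}\ge e^{-2\eta}w^t$. The player keeps its action with probability $e^{-2\eta}$, and otherwise draws from the normalization of $w^{t+1}-e^{-2\eta}w^t$. Then $a_t$ has law $w^t$ and $\mathbb ES\le2\eta T$. Take $\eta=\sqrt{N\ln N/(kT)}$. $\square$

Part (b) is proved in Appendix 7.

**Remark 1.** *Algorithm (a) costs $O(N^3)$ operations per round, whatever the value of $k$. We make no efficiency claim for (b).*

## 4 Minimax Lower Bound

**Theorem 2.** *There is an absolute constant $C$ such that the following holds for all $T\ge C$, $N\ge C\log^5T$ and $k\ge1$. For every algorithm there is a loss sequence on which*

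$$\mathbb E\,\mathrm{Reg}_{\mathcal C_k}\ \ge\ \overline{\mathrm{Reg}}_{\mathcal C_k}\ \ge\ \frac{\min\{T,\sqrt{kNT}\}}{\log^CT}.$$

The adversary pays for alignment with a rotating signal, so a player that earns anything must turn with it. Each direction carries a side bet, and a full turn therefore publishes a forecast. Such a forecast is almost never correct on a set of rounds unless the player splits that set further as it turns. Each split reveals information about the current time, and there are only $\ln T$ nats to reveal.

### 4.1 The adversary

By ending with zero losses, we may assume that $T$ is a power of two. We work with bounded rewards, which an affine map turns into losses at the cost of a constant factor. Surplus actions are copies of an existing action. We write $A\lesssim B$ when $A\le B\log^{O(1)}T$.

For a large integer constant $C_0$ and a small constant $c_0>0$, set

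$$L=1+\log_2T,\quad\theta=\tfrac1{4L},\quad q=\tfrac\theta{16},\quad r=C_0L^3,\quad d=Lr,\quad D=3d,\quad n=\lceil64\,\theta^{-2}\ln T\rceil,$$

$$K=2DnL,\quad\delta=D^{-2},\quad\kappa=\tfrac{\delta}{6(K+1)},\quad H_0=K/\kappa,\quad\nu=\tfrac{c_0}{LH_0^2}.$$

Each of these is polylogarithmic in $T$ or the inverse of such a quantity. Assume for now that $LH_0<k\le T$, and put

$$h=\Big\lfloor\frac{k-1}{LH_0}\Big\rfloor,\qquad H=hH_0,\qquad H'=LH<k.$$

The adversary draws three independent objects, together denoted by $\omega$.

1. **Signal.** Let $\zeta=e^{2\pi\mathrm i/D}$ and $z=e^{-1/H+2\pi\mathrm i/(Dh)}$. Let $\xi_t=0$ for $t\le0$, and $\xi_t=z\xi_{t-1}+\chi_t$ for $t\ge1$. The *kick* $\chi_t$ is an independent uniform element of $\{\pm\frac12\}$ if $H$ divides $t$, and is zero otherwise. Thus $|\xi_t|\le1$.

2. **Tests.** There are $d$ tests $i\in\{0,\dots,d-1\}$, with $r$ of each *scale* $s\in\{0,\dots,L-1\}$. For a test of scale $s$, the bit $b_t(i)$, $t\in\mathbb Z$, is constant on each dyadic interval of length $2^s$. Its values on different intervals, and for different tests, are independent Bernoulli$(q)$ variables.

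3. **Clock.** Split the rounds into $G$ equal *epochs*, where $G$ is a power of two. The epochs are the leaves of a complete binary tree, whose nodes we identify with intervals of rounds. Each internal node $v$ has an independent uniform sign $\sigma_v$.

An action consists of a *signal part* $(u,j,x)\in\mathbb Z_D\times\{0,\dots,L\}\times\{0,1\}$ and a *clock part* $(v,\sigma)$, which is a node and a sign. There are $O(GL^5)$ actions.

Direction $u\in\{0,\dots,D-1\}$ belongs to test $i(u)=\lfloor u/3\rfloor$. Let $\alpha_j=1-\delta j\ge\frac12$. The reward is the sum of

$$\alpha_j\,\mathrm{Re}(\zeta^{-u}\xi_t)-2^{-j}+\kappa\,2^{-j}x\,\big(b_t(i(u))-\theta\big)\tag{1}$$

and

$$1_{\{t\in v\}}\Big(1-2\nu\,\mathrm{height}(v)-\nu\,1_{\{t\text{ lies in the right child of }v\text{ and }\sigma\ne\sigma_v\}}\Big).\tag{2}$$

The bit $x$ is the side bet. The level $j$ will force its stake to scale with the player's profit.

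Fix an algorithm, and let $\mathcal R$ be the average over $\omega$ of its regret $\overline{\mathrm{Reg}}_{\mathcal C_k}$ for these rewards. It suffices to bound $\mathcal R$ from below. A competitor may depend on $\omega$, and may change one part of the action while keeping the other.

### 4.2 The signal cannot be exploited

Draw $t$ uniformly from $\{1,\dots,T\}$, independently of everything else, and let $t_p=t-(K-p)h$. Define the *word*

$$c=(c_*,c_0,\dots,c_K),\qquad c_*=a_{t-H'},\qquad c_p=a_{t_p}.$$

Write $(u_p,j_p,x_p)$ for the signal part of $c_p$. In this subsection, expectations are over $\omega$, $t$ and the player. Let

$$m=\mathbb E[\xi_t\mid\omega,c],\qquad M=\mathbb E|m|,\qquad\rho=(\mathcal R+k)/T.$$

We will repeatedly use the following observation. Replacing $c_p$ by a function of $(\omega,c_*,c_0,\dots,c_p)$ increases the expected reward in round $t_p$ by $O(\rho)$ at most. Indeed, for each $\omega$ such a rule belongs to $\mathcal C_k$, and the range of $t_p$ differs from $\{1,\dots,T\}$ in $O(k)$ rounds.

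Call $c$ *sweeping* if there is $u^\circ\in\mathbb Z_D$ with $u_p\in u^\circ+p+\{-1,0,1\}$ for all $p$. Let

$$\phi_p=\mathbb E\big[b_{t_p}(i(u_p))\mid\omega,c_*,c_0,\dots,c_p\big].$$

Call position $p$ *wrong* if $x_p=1$ and $\phi_p<\theta/2$, or if $x_p=0$ and $\phi_p>3\theta/2$.

**Lemma 1.** *The probability that $c$ is sweeping and has no wrong position is $O(1/T)$.*

*Proof.* **Step 1: the posterior on the time stabilizes.** Let $\pi_p$ be the law of $t$ given $(\omega,c_*,c_0,\dots,c_p)$. It is a martingale in $p$. Split the positions into $nL$ *stretches* $[2Dl,2D(l+1)]$. Call a stretch *stable* if every $\pi_p$ in it is within total variation distance $\theta/8$ of the first.

The squared distance from the first posterior of a stretch is a submartingale. By the inequalities of Doob and Pinsker, the conditional probability that the stretch is unstable is at most $32/\theta^2$ times the expected drop in the entropy of $\pi_p$ over the stretch.

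This entropy lies in $[0,\ln T]$. So, given the word up to the start of any stretch, the expected number of unstable stretches among the next $n$ is at most $n/2$. All $n$ are therefore unstable with conditional probability at most $1/2$. Hence a stable stretch exists with probability at least $1-2^{-L}$.

**Step 2: a stable sweep is an accurate forecast.** Fix a position $p\le K-3(d-1)$, and define

$$\pi=\pi_{p+3(d-1)},\qquad X_i=x_{p+3i},\qquad\bar b_i=\mathbb E_{t\sim\pi}\,b_{t_p+3ih}(i)\qquad(0\le i<d).$$

Let $\mathcal E_p$ be the event that, for all $i$,

$$X_i=1\Rightarrow\bar b_i\ge\theta/4\qquad\text{and}\qquad X_i=0\Rightarrow\bar b_i\le2\theta.$$

This event is determined by the variables on which $\pi$ is conditioned.

Suppose that $c$ is sweeping, has no wrong position, and has a stable stretch. Among the first $D$ positions of that stretch, choose $p$ with $u^\circ+p\equiv1\pmod D$. Then the positions $p+3i$ lie in the stretch, $i(u_{p+3i})=i$, and $|\bar b_i-\phi_{p+3i}|\le\theta/4$. Thus $\mathcal E_p$ holds. It remains to bound the probability of $\bigcup_p\mathcal E_p$.

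Let $\mathcal S$ be the event that $\sum_{i\text{ of scale }s}b_{\tau+3ih}(i)\le2qr$ for all scales $s$ and all $\tau\in(-k,T]$. By Chernoff's bound, $\mathcal S$ fails with probability at most $2TLe^{-qr/3}\le1/T$.

On $\mathcal S\cap\mathcal E_p$, the $\bar b_i$ of each scale sum to at most $\theta r/8$. So $X$ is *balanced*, meaning that it has at least $r/2$ zeros at each scale.

**Step 3: accurate forecasts are rare.** Let $I_s(\tau)=[\tau+2^s-1,\ \tau+2^{s+1}-2]$. For $0\le s<L$, these intervals cover $[\tau,\tau+T-1]$. For a test $i$ of scale $s$, let $B_i(\tau)$ be the event that $b_{\tau'+3ih}(i)=1$ for all $\tau'\in I_s(\tau)$. Say that $(\tau,X)$ is *caught* if every scale has a test $i$ for which $X_i=0$ and $B_i(\tau)$ holds.

Suppose $\mathcal E_p$ holds and $(\tau,X)$ is caught, where $\tau$ is in the range of $t_p$. For each scale $s$, the corresponding test gives $\pi(t_p\in I_s(\tau))\le\bar b_i\le2\theta$. Hence $\pi(t_p\ge\tau)\le2\theta L=\frac12$. Applying this to the least such $\tau$ shows that $(t_p,X)$ is caught with $\pi$-probability at most $\frac12$. Therefore

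$$\mathbb P(\mathcal S\cap\mathcal E_p)\le2\,\mathbb P\big(X\text{ is balanced and }(t_p,X)\text{ is not caught}\big).\tag{3}$$

To bound the right side, condition on $t_p=\tau$. Let $\mathcal G_i$ be generated by the player's random seed, the kicks, the clock signs, all bits of the tests before $i$, and the bits of the remaining tests on intervals that begin before round $\tau+3ih$. These $\sigma$-fields increase with $i$. The bet $X_i$ is made in round $\tau+3ih$, so it is $\mathcal G_i$-measurable.

The event $B_i(\tau)$ is $\mathcal G_{i+1}$-measurable. It involves at most two dyadic intervals of length $2^s$, each containing a round that is at least $\tau+3ih+2^s-1$. Neither begins before round $\tau+3ih$, so $\mathbb P(B_i(\tau)\mid\mathcal G_i)\ge q^2$.

Consequently, for a given scale, the probability that there are at least $r/2$ tests with $X_i=0$ and that $B_i(\tau)$ fails for all of them is at most $(1-q^2)^{r/2}$. So (3) is at most $2Le^{-q^2r/2}$, which is below $1/((K+1)T)$ when $C_0$ is large. A union bound over $p$ completes the proof. $\square$

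**Proposition 1.** *$TM\lesssim\mathcal R+k$.*

*Proof.* Define

$$\Gamma=\mathbb E\big[\alpha_{j_K}\mathrm{Re}(\zeta^{-u_K}\xi_t)\big],\qquad\Lambda=\mathbb E\,2^{-j_K},\qquad F(u,j)=\alpha_j\mathrm{Re}(\zeta^{-u}m)-2^{-j}.$$

Then $|\Gamma|\le M$, and the player's expected reward from (1) is at most $\Gamma-(1-\kappa)\Lambda$.

The constant signal part $(0,L,0)$ has expected reward $-2^{-L}\ge-\rho$. Comparing with it gives $\Lambda\le2M+O(\rho)$. Comparing with the rule that maximizes $F$ and sets $x=0$ gives

$$\mathbb E\max F\le\Gamma-(1-\kappa)\Lambda+O(\rho).\tag{4}$$

Now consider the *echo* of position $p$, namely $(u_p+K-p,\ j_p)$. Kicks after round $t_p$ are centered and independent of $c_p$. Since $z^h=e^{-1/H_0}\zeta$ and $K/H_0=\kappa$,

$$\mathbb E\,F(u_p+K-p,j_p)=e^{-(K-p)/H_0}\,\Gamma-\Lambda+O(k/T)\ \ge\ \Gamma-\Lambda-\kappa M-O(\rho).$$

Together with (4), this shows that $g_p=\max F-F(u_p+K-p,j_p)\ge0$ satisfies $\mathbb E\,g_p\le3\kappa M+O(\rho)$.

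Call $c$ *aligned* if $g_p<\delta|m|$ for every $p$. Otherwise $|m|\le\delta^{-1}\sum_pg_p$. By the choice of $\kappa$,

$$\mathbb E\big[|m|;\ c\text{ not aligned}\big]\le M/2+O(K\rho/\delta).\tag{5}$$

Suppose that $c$ is aligned. Let $u^*$ be a direction nearest to the argument of $m$, and let $(u,j)$ be any of the echoes. If $u\notin u^*+\{-1,0,1\}$, replacing $u$ by $u^*$ increases $F$ by at least

$$\tfrac12|m|\big(\cos\tfrac\pi D-\cos\tfrac{3\pi}D\big)\ge8|m|/D^2>\delta|m|,$$

which is impossible. Hence $c$ is sweeping.

If $j\ge2$, replacing $j$ by $j-2$ increases $F$ by at least $\frac32\delta|m|-3\cdot2^{-j}$. This must be less than $\delta|m|$, so $|m|\le6\cdot2^{-j}/\delta$. The same bound is trivial for $j\le1$. Thus $|m|\le6\cdot2^{-j_p}/\delta$ for every $p$.

Finally, flipping $x_p$ whenever position $p$ is wrong gains at least $\frac12\kappa\theta\,\mathbb E[2^{-j_p};\,p\text{ wrong}]$. This gain is $O(\rho)$. By Lemma 1,

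$$\mathbb E\big[|m|;\ c\text{ aligned}\big]\le O(1/T)+\frac6\delta\sum_p\mathbb E\big[2^{-j_p};\ p\text{ wrong}\big]=O\Big(\frac{K\rho}{\delta\kappa\theta}\Big).$$

Adding (5) gives $M\lesssim\rho$. $\square$

### 4.3 The signal is worth exploiting

Let $v_t$ be the node played in round $t$. Let $\mathcal W$ be the expected number of rounds in which $v_t$ is not the current epoch. The next two lemmas, proved in Appendix 8, say that the player must announce the epoch, and that this makes $M$ large.

**Lemma 2.** *$\mathcal W\le3\nu LT+O(\mathcal R/\nu^3)$.*

**Lemma 3.** *There is an absolute constant $c_1>0$ such that, if $\mathcal W+GH'\le c_1T/H_0^2$, then $TM\ge c_1h\sqrt{GT/H}-1$.*

*Proof of Theorem 2.* Take $c_0=c_1/10$, and let $C'$ be a large constant. Decrease $k$ if necessary, and choose $G$, so that there are at most $N$ actions and $kG\le T/\log^{C'}T$. This can be done while keeping $kG$ within a polylogarithmic factor of the original value of $\min\{kN,T\}$.

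We may assume $\mathcal R\le T/\log^{C'}T$, since otherwise we are done. It remains to prove $\sqrt{kGT}\lesssim\mathcal R$.

If $k>LH_0$, Lemma 2 shows that the hypothesis of Lemma 3 holds. Since $h\sqrt{GT/H}=\sqrt{hGT/H_0}$, Lemma 3 and Proposition 1 give $\sqrt{kGT}\lesssim\mathcal R+k$, with an exponent that does not depend on $C'$. The term $k$ is absorbed because $k\le\sqrt{kGT}\,\log^{-C'/2}T$.

If $k\le LH_0$, keep the clock, but let the signal part be a sign $x$ with reward $x\varepsilon_t$, for independent uniform signs $\varepsilon_t$. The proof of Lemma 2 is unaffected. The player's expected signal reward is zero, and a competitor can choose the best sign for each announced epoch. So, with $p_t^v=\mathbb P(v_t=v\mid\omega)$ and sums over epochs $v$,

$$\mathcal R\ge\sum_v\mathbb E\Big|\sum_tp_t^v\varepsilon_t\Big|\ge\sum_v\mathbb E\Big|\sum_{t\in v}\varepsilon_t\Big|-\sum_v\mathbb E\Big|\sum_t(p_t^v-1_{\{t\in v\}})\varepsilon_t\Big|\ge\sqrt{GT/2}-\sqrt{2G\mathcal W}.$$

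The last step uses Khintchine's inequality, orthogonality of martingale increments, and Cauchy–Schwarz. By Lemma 2 the right side is $\Omega(\sqrt{GT})$, which suffices because $k$ is polylogarithmic. $\square$

**Remark 2.** *The competitors in this proof read only $K+2$ of the last $k$ actions, a polylogarithmic number. The factor $\sqrt k$ comes from how far back they look.*

## 5 Two-Action Scenario

Theorem 2 cannot hold without a condition on $N$.

**Theorem 3.** *Let $N=2$. There are an absolute constant $C$ and an algorithm such that $\overline{\mathrm{Reg}}_{\mathcal C_k}\le C\sqrt T$ whenever $T\ge Ck^{144}$.*

The order $\sqrt T$ is optimal already for external regret [4]. We have not tried to optimize the exponent $144$.

The algorithm rests on three ideas. With two actions, the player can follow any short script at a small background rate almost for free, and so can in effect use scripts with *signed* rates. In hindsight, signed rates can repair the damage caused by switching (Lemma 4). Finally, most repairs found in hindsight can be carried out in later rounds (Lemma 5).

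Notation is reset in this section. The actions are $\pm1$, and $y_t=f^t(-1)-f^t(+1)$, with $y_t=0$ outside $\{1,\dots,T\}$. Let

$$m=k^2,\qquad n=8k^6,\qquad n'=n+k,\qquad J=n^{10}.$$

Pad the horizon with zero losses so that it consists of $J$ *windows* of equal length $W$, and set $\eta=T^{-1/2}$. By hypothesis, $\eta Jn^2$ is at most a small constant. Define

$$P_t=\Big(1+e^{-\eta\sum_{s<t}y_s}\Big)^{-1},\qquad\lambda_t=P_t(1-P_t),\qquad S_\ell(w)=\sum_{t=1}^Tw_t\,y_{t+\ell}.$$

We have $\lambda_{t+1}/\lambda_t\in[e^{-\eta},e^\eta]$ and $P_{t+1}-P_t=\eta\lambda_ty_t+O(\eta^2)$. Telescoping shows that, for every $t_0$ and every $\ell<n'$,

$$S_\ell\big(\eta\lambda_t1_{\{t>t_0\}}\big)=O(n).\tag{6}$$

This is why a background rate is nearly free. A second-order expansion of the nonnegative function $\eta^{-1}\ln(1+e^{\eta Y})$, and of its mirror image, gives

$$-\sum_tP_ty_t\le O(\sqrt T),\qquad\sum_t(1-P_t)y_t\le O(\sqrt T).\tag{7}$$

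For window $j$, let

$$\gamma_j(r)=\frac1W\sum_{t,\,t+r\in\text{window }j}\sqrt{\lambda_t\lambda_{t+r}}\;y_ty_{t+r}.$$

This is a positive semidefinite sequence with $\gamma_j(0)\le1$. For $0\le\ell<n'$ and $1\le r\le n$, the slow variation of $\lambda_t$ and the inequality $1/W\le\eta$ give

$$\frac1W\sum_{t\in\text{window }j}\lambda_t\,y_{t+\ell}\,y_{t-r}=\gamma_j(\ell+r)+O(\eta n).\tag{8}$$

For $u\in\mathbb R^n$, put $A^j_\ell(u)=\sum_{r=1}^nu_r\gamma_j(\ell+r)$.

**Lemma 4.** *From $\gamma_j$ one can compute $u^j,v^j\in\mathbb R^n$ of Euclidean norm at most $\sqrt n$, and an integer $0\le K_j<n$, with the following properties. Writing $U^j_\ell=\gamma_j(\ell+1)-A^j_\ell(u^j)+A^j_{\ell+1}(u^j)$,*

$$\text{(i)}\ \sum_{\ell=0}^{k-1}\max\{-U^j_\ell,0\}\le4,\qquad\text{(ii)}\ \sum_{\ell=K_j}^{K_j+k-1}|A^j_\ell(v^j)|\le1,$$

$$\text{(iii)}\ A^j_0(u^j)+\sum_{\ell=0}^{k-1}|U^j_\ell|+\sum_{\ell=0}^{K_j+k-1}A^j_\ell(v^j)\le6.$$

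**Lemma 5.** *Suppose that a vector $b^j\in\mathbb R^n$ of norm at most $\sqrt n$ is chosen at the end of each window $j$. One can compute numbers $z^j_t\in[-1,1]$ before round $t$, vanishing until the end of window $j$, such that*

$$\sum_{j=1}^J\sum_{\ell=0}^{n'-1}\Big|S_\ell(\eta\lambda z^j)-\eta W A^j_\ell(b^j)\Big|=O(\sqrt T).$$

Both lemmas are proved in Appendix 9.

*Proof of Theorem 3.* In each round the player either *rests* at an action, which it repeats, or executes a *script*. A script is a fixed word, started from rest at a specified action. It ends with $k$ copies of one action, its *destination*, where the player then rests. Initially the player rests at a uniformly random action. The algorithm is as follows.

1. At the end of window $j$, compute $u^j,v^j,K_j$ by Lemma 4. Let $z^j$ and $\tilde z^j$ be the sequences given by Lemma 5 for $u^j$ and $v^j$. Set $\bar P_t=P_t-\eta\lambda_t\sum_jz^j_t$.

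2. The script *down* plays $-1$ for $k$ rounds, starting from rest at $+1$. It is started in round $t$ with unconditional probability $5J\eta\lambda_t$. The opposite script *up* is started with unconditional probability $5J\eta\lambda_t+\bar P_t-\bar P_{t-1}$.

3. For each window $j$ and each $a\in\{\pm1\}$, an *excursion* starts from rest at $a$. It plays $a\,\mathrm{sgn}\,A^j_\ell(v^j)$ for $\ell=0,\dots,K_j-1$, where $\mathrm{sgn}\,0=1$, and then plays $a$ for $k$ rounds. In each round $t$ after window $j$, it is started with unconditional probability $\eta\lambda_t(1+a\tilde z^j_t)$.

All these probabilities are nonnegative and are determined by past losses. Write $w^\sigma_t$ for the probability of starting script $\sigma$ in round $t$. The probabilities of resting at $+1$ and $-1$ in round $t$ are then

$$\bar P_t-\sum_{\sigma\text{ with destination }+1}\ \sum_{\ell<|\sigma|}w^\sigma_{t-\ell}\qquad\text{and}\qquad1-\bar P_t-\sum_{\sigma\text{ with destination }-1}\ \sum_{\ell<|\sigma|}w^\sigma_{t-\ell}.\tag{9}$$

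These differ from $P_t$ and $1-P_t$ by $O(Jn\eta\lambda_t)$. Since $\lambda_t\le\min\{P_t,1-P_t\}$, both are nonnegative. So the prescribed probabilities can be realized, by dividing each by the probability of being available at the relevant action.

An *account* is a resting action or a position in a script. Except in the first $k$ rounds, the account determines the last $k$ actions. By subadditivity of the positive part, the regret is at most $O(k)$ plus the sum, over accounts, of the positive part of

$$-a\sum_t\mathbb P(\text{the account is active in round }t)\,y_t,$$

where $a$ is the action of the account. For position $\ell$ of script $\sigma$, this expression is $-aS_\ell(w^\sigma)$.

We now make three substitutions. By (6), dropping all background rates costs $O(Jn^2)$ in total. By (8), replacing $S_\ell(P_t-P_{t-1})$ by $\eta W\sum_j\gamma_j(\ell+1)$ for $\ell<k$ costs $O(kn)$. By Lemma 5, replacing each $S_\ell(\eta\lambda z^j)$ and $S_\ell(\eta\lambda\tilde z^j)$ by its target costs $O(\sqrt T)$, since each is used in a bounded number of accounts. After these substitutions, the values of $S_\ell(w^\sigma)$ are

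$$0\ \text{ for down},\qquad\eta W\sum_jU^j_\ell\ \text{ for up},\qquad a\,\eta WA^j_\ell(v^j)\ \text{ for excursion }(j,a).$$

Recall that $\eta WJ=\sqrt T$. The positions of *up* contribute at most $4\sqrt T$, by (i). The first $K_j$ positions of an excursion contribute nothing, by the choice of their actions. The final $k$ positions of all excursions contribute at most $2\sqrt T$, by (ii). By (7) and (9), the expression for each resting account is at most

$$O(\sqrt T)+\eta W\sum_j\Big(A^j_0(u^j)+\sum_{\ell<k}|U^j_\ell|+\sum_{\ell<K_j+k}A^j_\ell(v^j)\Big),$$

which is at most $O(\sqrt T)$ by (iii). Since $Jn^2=O(\sqrt T)$, the theorem follows. $\square$

**Remark 3.** *The algorithm uses a number of arithmetic operations per round that is polynomial in $k$.*

## 6 Conclusion

Against an oblivious adversary, the deterministic $k$-gram conditional swap regret has minimax rate $\min\{T,\sqrt{kNT}\}$, up to logarithmic factors, for all $N\ge C\log^5T$. For two actions the rate is $\sqrt T$ when $k$ is at most a fixed power of $T$. Memory thus behaves like a switching cost in the first regime and costs nothing in the second.

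Two questions remain open. We have not located the transition between $N=2$ and $N=C\log^5T$. For the random form of the regret, our upper and lower bounds differ by a factor of about $\sqrt N$, and we have not proved an analogue of Theorem 3.

# Appendix

## 7 Proof of Theorem 1(b)

Assume $k\le T$. Let row $i$ of the random matrix $Q^t$ be exponential weights on the losses of the earlier rounds in which $i$ was played. Call a matrix a *circulation* if each row sum equals the corresponding column sum. We keep

$$F^t_{ij}=\mathbb E\big[1_{\{a_t=i\}}Q^t_{ij}\big]$$

a positive circulation. A uniform first action achieves this for $t=1$.

Let $F'_{ij}=\mathbb E[1_{\{a_t=i\}}Q^{t+1}_{ij}]$. This matrix can be computed from $f^1,\dots,f^t$, and its entries are within a factor $e^{\pm\eta}$ of those of $F^t$. For $F^t$, the equations of the tree theorem have a constant solution. So there are $c_i\in[e^{-2N\eta},1]$ such that $(c_iF'_{ij})$ is a circulation.

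The player keeps $a_t$ with probability $c_{a_t}$. Otherwise it draws from the stationary distribution of its own matrix $Q^{t+1}$. The first case contributes $(c_iF'_{ij})$ to $F^{t+1}$, and the second contributes an average of circulations. The invariant is therefore preserved.

The invariant gives $\mathbb E f^t(a_t)=\mathbb E\sum_jQ^t_{a_tj}f^t(j)$. Applying the exponential weights bound to each row, along each trajectory, yields

$$\mathbb E\max_{\psi\colon\mathcal N\to\mathcal N}\sum_t\big[f^t(a_t)-f^t(\psi(a_t))\big]\le\frac{N\ln N}\eta+\frac{\eta T}8.$$

In each round the player changes action with conditional probability at most $2N\eta$. The rounds whose last $k$ actions disagree therefore add $O(kN\eta T+k)$ in expectation. Replacing $a_t$ by the average over $x\sim p^t$ adds $O(N\eta T+1)$, uniformly in $\varphi$. Take $\eta=\sqrt{\ln N/(kT)}$. $\square$

## 8 Proofs of Lemmas 2 and 3

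*Proof of Lemma 2.* Let $A^\pm$ be the expected number of rounds $t$ in which $v_t$ is internal, $t$ lies in its left child, and the sign played is $\pm\sigma_{v_t}$. Define $B^\pm$ in the same way for the right child. The sign $\sigma_v$ affects no reward before the right child of $v$ begins, so $A^+=A^-$.

By (2), replacing a node by one of its children gains at least $\nu$ per round in that child. It loses at most $1$ per round in the other child, and changes nothing outside the node. Consider three competitors, each acting at all internal nodes simultaneously:

- Replacing $(v,-\sigma_v)$ by $(v,\sigma_v)$ gives $\nu B^-\le\mathcal R$.
- Replacing $(v,-\sigma_v)$ by the left child gives $\nu A^--B^-\le\mathcal R$.
- Replacing $(v,\sigma_v)$ by the right child gives $\nu B^+-A^+\le\mathcal R$.

Hence $A^++A^-+B^++B^-=O(\mathcal R/\nu^3)$.

The root earns at least $1-3\nu L$ in every round, while the player's clock part earns at most $1_{\{t\in v_t\}}$. So the expected number of rounds with $t\notin v_t$ is at most $\mathcal R+3\nu LT$. Adding the two bounds proves the lemma. $\square$

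*Proof of Lemma 3.* For an epoch $v$, let $p^v_t=\mathbb P(v_{t-H'}=v\mid\omega)$ for $t\le T$, and let $p_t^v=0$ for $t>T$. The word $c$ contains $a_{t-H'}$, so the triangle inequality gives

$$TM\ge\sum_v\mathbb E\Big|\sum_tp^v_t\,\xi_t\Big|.$$

Kicks more than $H'$ rounds old contribute at most $1/T$ to $|\xi_t|$. Discarding them changes the right side by at most $1$. With $w=\sum_{\ell=0}^{H'}z^\ell$, the inner sum then equals

$$w\sum_{s\in v}\chi_s+Z_v,\qquad\text{where}\quad Z_v=\sum_{s\le T}\chi_s\sum_{\ell=0}^{H'}z^\ell\big(p^v_{s+\ell}-1_{\{s\in v\}}\big).$$

We have $|w|\ge\frac12\big(\frac1H+\frac{2\pi}{Dh}\big)^{-1}\ge h$. By hypothesis $T/G\ge H$, so each epoch contains at least $T/(2GH)$ kicks. Khintchine's inequality gives

$$\sum_v\mathbb E\Big|w\sum_{s\in v}\chi_s\Big|=\Omega\big(h\sqrt{GT/H}\big).\tag{10}$$

For $\ell\le H'$, the number $p^v_{s+\ell}$ depends only on rewards before round $s$. So $Z_v$ is a sum of martingale differences. Using $\sum_\ell|z|^\ell\le2H$ and Cauchy–Schwarz,

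$$\sum_v\mathbb E|Z_v|^2\le2H\sum_{\text{kick times }s}\ \sum_{\ell=0}^{H'}|z|^\ell\sum_v\mathbb E\big|p^v_{s+\ell}-1_{\{s\in v\}}\big|.$$

The innermost sum is at most $2$. The $O(GH'/H)$ kicks within $H'$ rounds of an end of an epoch therefore contribute $O(GH')$ to the triple sum.

For any other kick, the round $s+\ell-H'$ lies in the same epoch as $s$. The innermost sum is then at most twice the probability that the player misses the current epoch in that round. For each $t$, we have $\sum_{\text{kick times }s\le t}|z|^{t-s}\le2$, so these kicks contribute $O(\mathcal W)$. Thus

$$\sum_v\mathbb E|Z_v|=O\Big(\sqrt{GH(\mathcal W+GH')}\Big)=O\big(\sqrt{c_1}\;h\sqrt{GT/H}\big).$$

For small $c_1$, this is at most half of (10), which proves the lemma. $\square$

## 9 Proofs of Lemmas 4 and 5

We use the notation of Section 5.

*Proof of Lemma 4.* We drop the index $j$. Choose vectors $X_1,\dots,X_{n'}$ with $\langle X_i,X_{i'}\rangle=\gamma(i-i')+1_{\{i=i'\}}$. Then $\|X_i\|^2\le2$, and their Gram matrix dominates the identity. Let $V=\|X_1+\dots+X_n\|^2$.

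We will choose a probability vector $(h_0,\dots,h_{n-1})$ and set $u_r=\sum_{i\ge r}h_i$. This gives $\|u\|\le\sqrt n$ and $U_\ell=\sum_ih_i\gamma(i+\ell+1)$.

**Case $V\le8n$.** Take $h$ uniform, $v=0$ and $K=0$. Then

$$A_0(u)=\sum_{r=1}^n\Big(1-\frac rn\Big)\gamma(r)\le\frac V{2n}\le4,\qquad|U_\ell|=\frac{|\langle X_1+\dots+X_n,X_{n+\ell+1}\rangle|}n\le\frac4{\sqrt n}.$$

Since $4k/\sqrt n\le2$, all three properties hold.

**Case $V>8n$.** Take $h_i=\frac{2(m-i)}{m(m+1)}$ for $i<m$, and $h_i=0$ otherwise. Positive semidefiniteness gives $\sum_{|i|<m}(m-|i|)\gamma(i)\ge0$, and hence $\sum_ih_i\gamma(i)\ge0$.

Shifting $h$ by $\ell+1\le k$ places changes it by at most $2kh_0\le4k/m$ in $\ell_1$ norm. So $U_\ell\ge-4/k$, which gives (i). We also have $A_0(u)+\sum_{\ell<k}|U_\ell|\le m+k\le2m$.

Let $e_1,\dots,e_n$ be the Gram–Schmidt orthonormalization of $X_1,\dots,X_n$, and put

$$g_s=\langle e_s,X_{s+1}+\dots+X_n\rangle,\qquad\tau_s=\sum_{\ell=1}^k|\langle e_s,X_{n+\ell}\rangle|.$$

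Parseval's identity gives $V=\sum_s(\langle e_s,X_s\rangle+g_s)^2\le4n+2\sum_sg_s^2$, so $\sum_sg_s^2>2n$. Bessel's inequality gives $\sum_s\tau_s^2\le2k^2$. Since $n/(2k^2)=(2m)^2$, some $s$ satisfies

$$g_s^2\ge1+(2m\tau_s)^2.$$

Write $e_s=\sum_{r=1}^sv^0_rX_{s+1-r}$, and set $v^0_r=0$ for $r>s$. Then $\|v^0\|\le1$ and $A_\ell(v^0)=\langle e_s,X_{s+1+\ell}\rangle$ for $0\le\ell<n'-s$.

Take $K=n-s$ and $v=-2m\,v^0/g_s$. Then $\|v\|\le2m\le\sqrt n$ and $\sum_{\ell<K}A_\ell(v)=-2m$. The sum in (ii) equals $2m\tau_s/|g_s|\le1$. The left side of (iii) is thus at most $1$. $\square$

*Proof of Lemma 5.* Let $B_t$ be the $n'\times n$ matrix with entries $\lambda_ty_{t+\ell}y_{t-r}$. It has operator norm at most $n'$ and is known before round $t+n'$. Let $\bar B_i$ be its average over window $i$. Define

$$\alpha=\frac1{n'^2\sqrt J},\qquad C_i=\frac2{W^2}\sum_{\substack{s,t\in\text{window }i\\ s\le t-n'}}B_tB_s^\top.$$

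For each $j$ we maintain a residual $\varrho\in\mathbb R^{n'}$, initially $A^j(b^j)$. During each window $i>j$, with $\varrho$ held fixed, set

$$z^j_t=\frac{2\alpha}W\Big\langle\sum_{\substack{s\in\text{window }i\\ s\le t-n'}}B_s^\top\varrho,\ \ (y_{t-1},\dots,y_{t-n})\Big\rangle.$$

This window contributes exactly $\eta W\alpha C_i\varrho$ to the vector $(S_\ell(\eta\lambda z^j))_{\ell<n'}$. Accordingly, we replace $\varrho$ by $(I-\alpha C_i)\varrho$ for the next window. The sum defining $z_t^j$ is empty in the first $n'$ rounds of a window, so each residual is known by the time it is needed.

The final error for window $j$ is therefore $\eta W\,\Pi_jA^j(b^j)$, where

$$\Pi_j=(I-\alpha C_J)\cdots(I-\alpha C_{j+1}),\qquad\Pi_J=I.$$

We have $\|C_i\|\le n'^2$ and $\|C_i+C_i^\top-2\bar B_i\bar B_i^\top\|\le4n'^3/W$. Since $W\ge4n'\sqrt J$,

$$(I-\alpha C_i)(I-\alpha C_i)^\top\preceq\Big(1+\frac2J\Big)I-2\alpha\bar B_i\bar B_i^\top.\tag{11}$$

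In particular, every product of at most $J$ of these matrices has norm at most $e$. All residuals then have norm at most $en\sqrt{n'}$, which gives $|z^j_t|\le2en/\sqrt J\le1$.

Since $\Pi_{j-1}=\Pi_j(I-\alpha C_j)$, inequality (11) implies

$$\|\Pi_{j-1}\|_F^2\le\Big(1+\frac2J\Big)\|\Pi_j\|_F^2-2\alpha\|\Pi_j\bar B_j\|_F^2.$$

Summing over $j$ gives $2\alpha\sum_j\|\Pi_j\bar B_j\|_F^2\le(1+2e^2)n'$. By Cauchy–Schwarz, $\sum_j\|\Pi_j\bar B_j\|_F=O(n^{3/2}J^{3/4})$.

By (8), $\|A^j(b^j)-\bar B_jb^j\|_2=O(\eta n^{5/2})$. Passing to the $\ell_1$ norm, and using $\|b^j\|\le\sqrt n$ and $J=n^{10}$, we obtain

$$\sum_j\|\Pi_jA^j(b^j)\|_1=O\big(n^{5/2}J^{3/4}+J\eta n^3\big)=O(J).$$

Multiplying by $\eta W=\sqrt T/J$ completes the proof. $\square$
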